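# A Worst-Case Optimal One-Hop Feedback Law for Acyclic Traffic Networks with Merge Junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-horizon flow control is considered for the cell transmission model with time-invariant split ratios and concave demand and supply. Jafari and Savla proved that, for a class of linear indexes, a one-hop feedback law is optimal on networks without merge junctions. We extend their theorem to all acyclic networks, with a sharp constant. Performance is measured by the cost saved relative to stopping all flows. Let $\Pi$ be the largest number of paths from the on-ramps to a single cell. An explicit one-hop law, with no forecast and at most $\Pi$ counters per cell, secures the fraction $1/\Pi$ of the saving of a centralized controller that knows all future inflows. The merge-free theorem is the case $\Pi=1$. For every road graph, in the worst case over its subdivisions into cells, parameters and indexes, no controller with a fixed preview or a fixed communication speed secures more. If the graph has a cycle, this worst-case fraction is zero. We also show that static local feedback secures no uniform positive fraction at a single merge, and that widening each cell by its path count lets the one-hop law match the optimal cost of the original network.

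## I. Introduction

A controller for a large transport network has two handicaps: each actuator sees only its surroundings, and future demand is unknown. It is therefore important to know how much of the ideal performance a local, reactive law can retain.

A standard setting for this question is the *Cell Transmission Model* (CTM) [1]. Roads are divided into cells, and the flow between cells is limited by upstream demand and downstream supply. When all outflows are actuated and the inflows are known, optimal control is a convex program [2]. In general, its solution depends on the whole network and the whole horizon.

Jafari and Savla [3, Theorem 3] found a case in which neither handicap matters. Suppose that there is *no merge junction*, that the split ratios are constant, and that the weights of a linear index satisfy certain monotonicity conditions. Then it is optimal to set each outflow to its upper limit, which requires only one-hop information. For networks with merges they assess a local design by simulation, and they ask for an analytical account of when $p$-hop control is adequate.

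The closest related results are those of Schmitt, Ramesh and Lygeros [4] and Schmitt and Lygeros [5], who exploit monotonicity of the CTM in cumulative flows. In [4], a distributed ramp metering law is shown to be optimal under conditions that are checked along the trajectory, with no a priori bound when they fail. In [5], it is shown that only merging flows need control to minimize total travel time, and that merges into cells of unlimited supply need none. The merging flows still come from a centralized program with a forecast. The robust version [6] minimizes the worst cost over an uncertainty set, whereas we compare with the optimum of each realization.

This paper removes the no-merge hypothesis and determines the exact worst-case price of doing so. We use a class of indexes containing that of [3] and measure the saving relative to stopping all flows. The results are as follows.

1. On every acyclic network, a one-hop law with local counters secures $1/\Pi$ of the optimal saving. For $\Pi=1$, the law and the conclusion are those of [3]. If each cell is widened by its path count, the law does at least as well as the optimum of the unwidened network (Theorem 2).
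2. For every road graph, $1/\Pi$ is the best factor that holds over all subdivisions, parameters and indexes. Centralization with a fixed preview does not improve it, and neither does a fixed number of additional hops (Theorem 1 and Corollary 1).
3. Memory is needed, since static $p$-hop laws have no uniform positive guarantee even at one merge (Theorem 3). The widening factor cannot be reduced on a family of trees (Theorem 4).

Several ingredients come from earlier work. The comparison principle of Lemma 1 is essentially that of [4], [5]. Dividing a buffer into lanes is the idea behind virtual channels [7]. Competitive bounds for acyclic packet networks, in which overflowing packets are dropped, appear in [8], where path counts also play a role. Comparison with an optimum that has fewer resources follows [9]. The proof of Theorem 1 uses logit split ratios as in [10], and the proof of Theorem 4 adapts the increasing-value sequences of online booking [11].

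Section II fixes the model, and Section III constructs the control law. Section IV states the results, and Section V concludes. Proofs are collected in the Appendix.

## II. Preliminaries and Notations

A network has $n$ cells and a constant matrix $R\ge 0$ of split ratios with zero diagonal. The rows of $R$ sum to one, except for the zero rows of the *off-ramps*. We write $\mathcal E_i^+=\{j:R_{ij}>0\}$ and $\mathcal E_j^-=\{i:R_{ij}>0\}$. A cell with no in-neighbor is an *on-ramp*. A *merge* occurs where a cell has more than one in-neighbor.

Flows are measured in vehicles per time step. For $k=0,\dots,N-1$, the mass $x_j^k$, inflow $y_j^k$ and outflow $u_j^k$ of cell $j$ obey

$$
\begin{gathered}
x_j^{k+1}=x_j^k+y_j^k-u_j^k,\qquad y_j^k=\lambda_j^k+\sum_i R_{ij}u_i^k,\\
0\le u_j^k\le d_j(x_j^k),\qquad y_j^k\le s_j(x_j^k).
\end{gathered}\tag{1}
$$

The exogenous inflow $\lambda_j^k\ge0$ vanishes except at on-ramps. A control satisfying (1) is *feasible*.

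**Assumption 1.** Each demand $d_j$ is concave, nondecreasing and 1-Lipschitz on $[0,\infty)$, with $d_j(0)=0$. Each cell is either *unlimited*, meaning $s_j\equiv\infty$, or *limited*. On-ramps are unlimited. A limited cell has a jam mass $B_j$, and its supply $s_j$ is concave, nonincreasing and 1-Lipschitz on $[0,B_j]$, with $s_j(B_j)=0$. Initial masses are nonnegative and do not exceed the jam masses.

These bounds on the masses are preserved by (1). The piecewise affine model of [3] satisfies Assumption 1, the Lipschitz bounds being its Courant–Friedrichs–Lewy condition. A *standard cell of capacity* $C$ has $d(x)=\min\{x,C\}$ and, unless it is an on-ramp, $s(x)=\min\{2C-x,C\}$.

The index to be minimized is

$$
J=\sum_{k=0}^{N}\sum_i\alpha_i^kx_i^k+\sum_{k=0}^{N-1}\sum_i\beta_i^ku_i^k .
$$

Define the cumulative flows $z_i^k=\sum_{l<k}u_i^l$ and $\Lambda_i^k=\sum_{l<k}\lambda_i^l$. Then

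$$
x_j^k=x_j^0+\Lambda_j^k+\sum_iR_{ij}z_i^k-z_j^k. \tag{2}
$$

Let $J_0$ be the cost of $u\equiv0$, and put $\beta_i^N=0$. By (2) and summation by parts, the *saving* $W=J_0-J$ is

$$
W=\sum_{k=1}^N\sum_i c_i^kz_i^k,\qquad 
c_i^k=\alpha_i^k-\sum_jR_{ij}\alpha_j^k+\beta_i^k-\beta_i^{k-1}. \tag{3}
$$

We write $J^*$ and $W^*=J_0-J^*$ for the optimal values when $x^0$ and all of $\lambda$ are known.

**Definition 1.** The index is *monotone* if $c_i^k\ge0$ for all $i,k$.

The hypotheses of [3, Theorem 3] are $\alpha\ge0$, $\alpha_i^k\ge\alpha_j^k$ for $j\in\mathcal E_i^+$, and $\beta_i^k\le\beta_i^{k+1}\le0$. They imply monotonicity. Total travel time ($\alpha\equiv1$, $\beta\equiv0$) is one example. Another is total travel distance ($\alpha\equiv0$, $\beta\equiv-1$), for which $W$ is the distance itself.

**Lemma 1** (cf. [4], [5]). *Let Assumption 1 hold, and let every limited cell have exactly one in-neighbor. Then the law*

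$$
\bar u_i^k=\min\Big\{d_i(\bar x_i^k),\ \big(s_j(\bar x_j^k)/R_{ij}\big)_{j\in\mathcal E_i^+}\Big\} \tag{4}
$$

*is feasible. Moreover, $\bar z_i^k\ge z_i^k$ for all $i,k$ and every feasible control with the same $x^0$ and $\lambda$.*

*Proof:* See the Appendix.

## III. Feedback Control Design

A *controller* assigns a feasible control to each pair $(x^0,\lambda)$. Its design may use full knowledge of the network, the index and the horizon. It *guarantees* $\rho$ if $W\ge\rho W^*$ for all $(x^0,\lambda)$.

Two cells are at distance one if one feeds the other, or if they share an in-neighbor or an out-neighbor.

**Definition 2.** A controller

- is *centralized with preview* $p$ if $u^k$ depends only on $x^0$ and $\lambda^0,\dots,\lambda^{k+p}$;
- has *communication speed* $p$ if $u_i^k$ depends only on the initial masses and exogenous inflows of cells within distance $p(k+1)$ of $i$;
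- is *static $p$-hop* if $u_i^k$ is a function of $k$ and of the current masses within distance $p$ of $i$.

The second class allows unlimited memory and message size. A static $p$-hop law has communication speed $p+1$.

At a merge, (4) may be infeasible, because several cells claim the same supply. Our design gives each approach its own share of the storage downstream and keeps these shares separate through later junctions.

**Definition 3.** *Lane numbers* are positive integers $\pi_j$ such that

$$
\pi_j=1\ \text{ if $j$ is unlimited},\qquad 
\pi_j=\sum_{i\in\mathcal E_j^-}\pi_i\ \text{ if $j$ is limited}.
$$

We write $\Pi=\max_j\pi_j$.

Lane numbers exist in every acyclic network and, more generally, whenever each directed cycle contains an unlimited cell. In a merge-free network one can take $\pi\equiv1$. If the network is acyclic and only on-ramps are unlimited, then $\pi_j$ is the number of paths from on-ramps to $j$.

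Give cell $j$ a set $\mathcal L_j$ of $\pi_j$ *lanes*. For limited $j$, fix a bijection $P\mapsto Pj$ from the disjoint union of the sets $\mathcal L_i$, $i\in\mathcal E_j^-$, onto $\mathcal L_j$. For unlimited $j$, let $Pj$ be its only lane. Each lane $P\in\mathcal L_i$ carries a counter $\xi_P$, initialized at $\xi_P^0=x_i^0/\pi_i$. The *lane law* is

$$
f_P^k=\min\left\{\frac{d_i(\pi_i\xi_P^k)}{\pi_i},\ 
\left(\frac{s_j(\pi_j\xi_{Pj}^k)}{\pi_jR_{ij}}\right)_{j\in\mathcal E_i^+}\right\},
\qquad u_i^k=\sum_{P\in\mathcal L_i}f_P^k . \tag{5}
$$

The counter of $Q\in\mathcal L_j$ is updated by

$$
\xi_Q^{k+1}=\xi_Q^k+\lambda_j^k+\sum_{i\in\mathcal E_j^-}\ \sum_{P\in\mathcal L_i:\,Pj=Q}R_{ij}f_P^k-f_Q^k. \tag{6}
$$

**Remark 1.** The outflow of a cell depends only on its own counters and those of its out-neighbors, and the updates involve only adjacent cells. The counter of an on-ramp equals its measured mass. Thus the law has communication speed one and needs no preview. It does not depend on the index or the horizon. The lanes exist only in the controller, so vehicles need not be identified or physically separated.

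## IV. Traffic Networks with Merge Junctions

A *road graph* $G$ is a finite digraph without self-loops whose nodes are roads and whose arcs are permitted turns. Roads without predecessors are *sources*. Every road is assumed to lie on a walk from a source to a road without successors.

A *subdivision* of $G$ is a network obtained by replacing each road with a chain of cells. Its split ratios are positive exactly on the resulting arcs, and only its on-ramps are unlimited.

Let $\Pi(G)$ be the largest number of walks from the sources to one road. If $G$ is acyclic, every subdivision has $\Pi=\Pi(G)$. If $G$ has a cycle, then $\Pi(G)=\infty$, and we set $1/\Pi(G)=0$.

### A. Centralized Feedback Control

We first bound what can be achieved with much more information than the lane law uses.

**Theorem 1.** *Let $G$ be a road graph, $p\ge1$ an integer, and $\rho>1/\Pi(G)$. There are a subdivision of $G$ into standard cells of equal capacity, a horizon, and an index with $\alpha\equiv0$ and $\beta_i^k\le\beta_i^{k+1}\le0$, such that:*

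*(i) no centralized controller with preview $p$ guarantees $\rho$;*

*(ii) no controller with communication speed $p$ guarantees $\rho$, even when it is known that $\lambda\equiv0$.*

*Both conclusions also hold for the total travel time index if exit roads may be attached to the on-ramps, which does not change $\Pi(G)$.*

*Proof:* See the Appendix.

### B. Decentralized Feedback Control

The lane law attains this bound. To *widen* cell $j$ by a factor $\omega$ is to replace $d_j(x)$, $s_j(x)$ and $B_j$ by $\omega d_j(x/\omega)$, $\omega s_j(x/\omega)$ and $\omega B_j$. This multiplies capacity and storage by $\omega$ and leaves the speeds unchanged.

**Theorem 2.** *Let a network satisfy Assumption 1 and have lane numbers, as every acyclic network does. Fix any $x^0$ and $\lambda$, and let $z$ be the cumulative flow of any feasible control.*

*(i) The lane law is feasible, and its cumulative flow satisfies*

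$$
z_i^{\mathrm{lane},k}\ \ge\ z_i^k/\Pi\qquad\text{for all } i,k.
$$

*Hence it guarantees $1/\Pi$ simultaneously for all monotone indexes and all horizons.*

*(ii) Widen each cell $j$ by $\pi_j$, keeping $x^0$ and $\lambda$. The lane law on the widened network satisfies $z_i^{\mathrm{lane},k}\ge z_i^k$ for all $i,k$. For every monotone index, its cost is at most the optimal cost $J^*$ of the original network.*

*Proof:* See the Appendix.

**Remark 2.** If there is no merge, then $\pi\equiv1$, the counters equal the masses, and (5) reduces to (4). Part (i) then gives [3, Theorem 3]. It also gives exact optimality when every merge leads into an unlimited cell, as for the sub-critical junctions of [5].

**Corollary 1.** *Fix a road graph $G$ and $p\ge1$. Consider the largest $\rho$ that can be guaranteed on every subdivision of $G$ satisfying Assumption 1, for every horizon and monotone index. It equals $1/\Pi(G)$, both for centralized controllers with preview $p$ and for controllers with communication speed $p$. In particular, it equals one if and only if $G$ has no merge.*

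*Proof:* Theorem 1 gives the upper bound. For acyclic $G$, the lane law belongs to both classes and attains it by Theorem 2. For cyclic $G$, every controller has $W\ge0$. Finally, $\Pi(G)=1$ exactly when no road has two predecessors. ∎

**Example 1.** In the six-cell network of [3, Fig. 5], on-ramps 1 and 2 merge into cell 3. This cell feeds cell 4, which diverges into cells 5 and 6. Here $\pi=(1,1,2,2,2,2)$, so the constant of this road graph is $1/2$. For a freeway corridor without reconverging routes, $\Pi$ is the largest number of on-ramps upstream of one cell. For a single road that splits in two and rejoins $m$ times in succession, the constant is exactly $2^{-m}$.

### C. Necessity of Memory and of Widening

The law of [3] is static, whereas the lane law has memory. This difference is unavoidable.

**Theorem 3.** *For every integer $p\ge1$ and every $\rho\in(0,1]$, there are a network of standard cells in which two on-ramps merge into one road, a horizon, and a monotone index, for which no static $p$-hop controller guarantees $\rho$.*

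*Proof:* See the Appendix.

The last result shows that the factor in Theorem 2(ii) cannot be reduced in general. Its case $\omega=1$ explains why Theorem 2(i) concerns savings rather than the ratio $J/J^*$.

**Theorem 4.** *Let $S\ge2$ be an integer, $1\le\omega<S$ and $\Gamma\ge1$. There are an initially empty tree network satisfying Assumption 1 and a horizon with the following properties. One cell $o$ has $\pi_o=S$, and all other cells have $\pi_j=1$. If $o$ is widened by $\omega$, then for every centralized controller with preview $0$, some inflow makes the total travel time exceed $\Gamma J^*$, where $J^*$ refers to the original network.*

*Proof:* See the Appendix.

## V. Conclusion

For monotone linear indexes, the optimality of one-hop control on merge-free networks is the case $\Pi=1$ of a result for all acyclic networks. A one-hop law with local counters secures $1/\Pi$ of the optimal saving. Over the subdivisions of any given road graph, neither a fixed number of extra hops nor centralization with a fixed preview improves this factor.

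The sharpness is a worst-case statement. The instances in Theorem 1 start close to jam and use long roads and very uneven split ratios. The best guarantee for a fixed set of parameters, or for lightly loaded initial states, may be larger and is not determined here.

## Appendix

*Proof of Lemma 1:* Each finite supply constrains a single outflow, so (4) is feasible.

Suppose that $e_i=\bar z_i^k-z_i^k\ge0$ for all $i$, as holds at $k=0$. By (2), $\bar x_i^k\ge x_i^k-e_i$. Since $d_i$ is nondecreasing and 1-Lipschitz,

$$d_i(\bar x_i^k)\ge d_i(x_i^k)-e_i\ge u_i^k-e_i.$$

If $j\in\mathcal E_i^+$ is limited, then $i$ is its only in-neighbor, so $\bar x_j^k\le x_j^k+R_{ij}e_i$. Therefore

$$s_j(\bar x_j^k)\ge s_j(x_j^k)-R_{ij}e_i\ge R_{ij}(u_i^k-e_i).$$

It follows that $\bar u_i^k\ge u_i^k-e_i$, which is $\bar z_i^{k+1}\ge z_i^{k+1}$. ∎

*Proof of Theorem 1:* We place one unit of free space at an exit of a nearly jammed network. As it travels upstream, it must be divided among the possible routes before the controller learns which route needs it.

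**Step 1: The instance.** Choose an integer $M\le\Pi(G)$ with $M\rho>1$. Number the roads $e=1,2,\dots$ and replace road $e$ by $2^e$ cells. Call the result the *core*, and call its cells without in-neighbors *entries*.

There are an off-ramp $o$ and a set $\mathcal S$ of $M$ distinct pairs $(b,t)$, $t\ge1$, such that the core has a walk of $t$ steps from entry $b$ to $o$. Indeed, if $G$ is acyclic, then $\Pi(G)$ is attained at a road without successors. Different paths to that road use different sets of roads and so contain different numbers of cells. If $G$ has a cycle, repeating it produces infinitely many lengths.

Let $T$ be the largest $t$ in $\mathcal S$, and put

$$L=(p+1)(T+1),\qquad N=T+L+1.$$

In front of each entry $b$, place a chain of $L$ new cells, the first of which is an on-ramp $a(b)$. Let $A$ be the adjacency matrix of this network and $\Delta$ its largest out-degree. Below, $\varepsilon>0$ is small, and the constants in $O(\cdot)$ depend on neither $\varepsilon$ nor the controller.

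Assume $\varepsilon\Delta\le1/2$, and define

$$F_i=\sum_{t\ge0}\varepsilon^t\sum_{j\text{ off-ramp}}(A^t)_{ij}.$$

At off-ramps $F_i=1$. At every other cell, $0<F_i\le2\varepsilon\Delta$ and $F_i=\varepsilon\sum_jA_{ij}F_j$. Thus $R_{ij}=\varepsilon A_{ij}F_j/F_i$ defines valid split ratios, and

$$(R^t)_{ij}=\varepsilon^t(A^t)_{ij}F_j/F_i. \tag{7}$$

Put $q_i(t)=(R^t)_{io}$. For $(b,t)\in\mathcal S$, let

$$m_{b,t}=\frac1{q_b(t)}=\frac{F_b\,\varepsilon^{-t}}{(A^t)_{bo}}\ \ge 1. \tag{8}$$

All cells are standard, of capacity $C=2\max_{\mathcal S}m_{b,t}$. Put $\delta=2\varepsilon\Delta^{N+1}$, and assume $\delta\le1$. The initial free space $h_j=2C-x_j^0$ is $1$ at $o$, is $C$ at the other off-ramps, and is $\delta$ at all other limited cells.

Let $\beta_{a(b)}^k=-\sum\varepsilon^{t/2}$, summed over those $t$ with $(b,t)\in\mathcal S$ and $t+L>k$. Set all other weights to zero. The index has the required form, and

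$$W=\sum_{(b,t)\in\mathcal S}\varepsilon^{t/2}\,z_{a(b)}^{t+L}. \tag{9}$$

In *scenario* $(b,t)$, on-ramp $a(b)$ receives $m_{b,t}$ vehicles, and the on-ramps are otherwise empty. For part (i), these vehicles arrive as an inflow at step $T+p$. For part (ii), they are present initially. In both cases they are available by time $L$.

**Step 2: The optimal saving.** Fix a scenario, and write $a=a(b)$, $m=m_{b,t}$ and $r=t+L$. Consider the control

$$u_i^k=m\,(R^{r-1-k})_{ai}\quad(0\le k<r),\qquad u^k=0\quad(k\ge r).$$

The only nonzero on-ramp flow is $u_a^{r-1}=m$, and $r-1\ge L$. For $k<r$, a limited cell has inflow $y_j^k=m(R^{r-k})_{aj}$. Hence all flows are at most $m$, and $y_j^k=u_j^{k-1}$ for $1\le k<r$.

Since $m=1/(R^r)_{ao}$, equation (7) gives

$$y_j^0=(A^r)_{aj}F_j/(A^r)_{ao}.$$

This equals $1$ at $o$, and is at most $\delta$ if $j$ is not an off-ramp. At the other off-ramps, $y_j^0\le m\le C$. Thus $y_j^0\le h_j$ for every limited cell.

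For $1\le k<r$, the free space in cell $j$ at time $k$ is $h_j-y_j^0+u_j^{k-1}$. It is at least $y_j^k$, so the supply constraints hold. It is at most $C+m$, so the mass is at least $C-m\ge m$, as it also is at time $0$. The demand constraints therefore hold. The control is feasible, and

$$W^*\ge\varepsilon^{t/2}m_{b,t}\quad\text{in scenario }(b,t). \tag{10}$$

**Step 3: A bound on every feasible control.** The supply constraint implies $y_j^k\le2C-x_j^k$. By (2), every limited cell satisfies

$$\sum_iR_{ij}z_i^{k+1}\le h_j+z_j^k. \tag{11}$$

Define

$$V_t=\sum_{i\in\text{core}}q_i(t)z_i^t,\qquad E_t=\sum_{b\text{ entry}}q_b(t)z_b^t.$$

Let $\mathcal I$ be the set of core cells that are not entries. For $i$ in the core, $q_i(t+1)=\sum_{j\in\mathcal I}R_{ij}q_j(t)$. Multiplying (11), with $k=t$, by $q_j(t)$ and summing over $\mathcal I$ yields

$$V_{t+1}\le V_t-E_t+\sum_{j\in\mathcal I}q_j(t)h_j.$$

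Sum this over $t<T$, using $V_0=0$ and $V_T\ge E_T$. The sum $\sum_tq_j(t)$ is the probability that the Markov chain $R$, started at $j$, ends at $o$. It is at most one, and it is zero at the other off-ramps. Hence

$$\sum_{(b,t)\in\mathcal S}\frac{z_b^t}{m_{b,t}}\le\sum_{t=0}^TE_t\le1+n\delta. \tag{12}$$

Applying (11) along the chain in front of $b$ also gives

$$z_{a(b)}^{t+L}\le L\delta+z_b^t. \tag{13}$$

**Step 4: The scenarios cannot be distinguished in time.** Fix a controller. The numbers $z_b^t$ in (12) are the same in all scenarios. In part (i), this holds because the decisions before step $T$ use inflows only up to step $T+p-1$. In part (ii), the decisions of an entry before step $T$ use data within distance $pT<L$, and there is no on-ramp that close.

Consider scenario $(b,t)$. Only terms of (9) indexed by pairs $(b,t')$ can be nonzero. Divide each by $\varepsilon^{t/2}m_{b,t}$.

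- If $t'>t$, the quotient is at most $\sqrt\varepsilon$, since only $m_{b,t}$ vehicles are available.
- If $t'<t$, then (12) and (13) give $z_{a(b)}^{t'+L}\le(1+2n\delta)m_{b,t'}$. By (8), $m_{b,t'}\le\Delta^T\varepsilon^{t-t'}m_{b,t}$. The quotient is therefore $O(\sqrt\varepsilon)$.
- If $t'=t$, the quotient is at most $z_b^t/m_{b,t}+L\delta$, by (13).

With (10), this shows that $W/W^*\le z_b^t/m_{b,t}+O(\sqrt\varepsilon)$ in scenario $(b,t)$. By (12), the sum of the $M$ ratios is at most $1+O(\sqrt\varepsilon)$. For small $\varepsilon$ this is less than $M\rho$, so some scenario has $W<\rho W^*$.

**Step 5: Total travel time.** Add the following initially empty standard cells of capacity $C$. Extend each old off-ramp by $N$ cells. For each $(b,t)\in\mathcal S$, attach to $a(b)$ an exit road of $N-t-L\ge1$ cells.

Choose the split ratios at $a(b)$ so that each vehicle entering the old chain is accompanied by $\varepsilon^{t/2}$ vehicles entering exit road $(b,t)$. Multiply the scenario masses at $a(b)$ by $1+\sum_{t:(b,t)\in\mathcal S}\varepsilon^{t/2}$, which is at most $2$ for small $\varepsilon$. Let $z_{a(b)}$ now count only the vehicles entering the old chain, and let $A$ and $R$ keep their old meanings. Then (11)–(13) remain valid.

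By (3), the saving is the sum over $k\le N$ of the cumulative off-ramp outflows. A vehicle spends at least one step in each cell, so

$$W\le\sum_{(b,t)\in\mathcal S}\varepsilon^{t/2}\sum_{k\le t+L}z_{a(b)}^k.$$

Equality holds if each new cell discharges its whole mass at every step. Operated in this way, the new cells accept any inflow up to $C$. Thus (10) still holds.

In Step 4, the bounds for $t'\ne t$ grow by at most a factor $N$. It remains to show that $z_a^{r-1}=O(\varepsilon)m_{b,t}$, where $a=a(b)$ and $r=t+L$. Take a walk $a=i_0,\dots,i_r=o$, and let $w_l$ be the product of its first $l$ split ratios. For $1\le l<r$, (11) gives

$$z_{i_{l-1}}^{r-l}/w_{l-1}\le\delta/w_l+z_{i_l}^{r-l-1}/w_l.$$

Summing, and using $w_l\ge w_r$, we obtain

$$z_a^{r-1}\le N\delta/w_r=N\delta\,(A^r)_{ao}\,m_{b,t}=O(\varepsilon)\,m_{b,t}.$$

The conclusion of Step 4 follows as before. ∎

For Theorem 2 we use two auxiliary networks whose cells are the lanes. In both, lane $P\in\mathcal L_i$ feeds $Pj$ with split ratio $R_{ij}$, and the on-ramps receive $\lambda$.

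- In the *full* network, each lane of cell $j$ has demand $d_j$ and supply $s_j$.
- In the *narrow* network, it has demand $d_j(\pi_j\,\cdot)/\pi_j$ and supply $s_j(\pi_j\,\cdot)/\pi_j$.

Both networks satisfy the hypotheses of Lemma 1. The next lemma shows that the full network can keep up with any control of the original network, however that control resolves the merges.

**Lemma 2.** *Let $(x,u)$ be feasible for the original network. Choose initial lane masses with $0\le\eta_Q^0\le x_j^0$ for $Q\in\mathcal L_j$ and $\sum_{Q\in\mathcal L_j}\eta_Q^0\ge x_j^0$. In the full network, with lane masses $\eta^k$, the outflows*

$$g_Q^k=\min\{u_j^k,\ d_j(\eta_Q^k)\},\qquad Q\in\mathcal L_j,$$

*are feasible, and $\sum_{Q\in\mathcal L_j}\sum_{l<k}g_Q^l\ge z_j^k$ for all $j,k$.*

*Proof:* The demand constraints hold by definition, so the lane masses stay nonnegative.

For limited $j$, we show by induction that $\eta_Q^k\le x_j^k$. Lane $Q=Pj$, with $P\in\mathcal L_i$, has inflow

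$$R_{ij}g_P^k\le R_{ij}u_i^k\le y_j^k\le s_j(x_j^k)\le s_j(\eta_Q^k),$$

so its supply constraint holds. Since $x\mapsto x-d_j(x)$ is nondecreasing and $u_j^k\le d_j(x_j^k)$,

$$\eta_Q^k-g_Q^k=\max\{\eta_Q^k-u_j^k,\ \eta_Q^k-d_j(\eta_Q^k)\}\le x_j^k-u_j^k.$$

Adding the inflows gives $\eta_Q^{k+1}\le x_j^{k+1}$. This proves feasibility.

Next, suppose that $e_j=\sum_{Q\in\mathcal L_j}\sum_{l<k}g_Q^l-z_j^k\ge0$ for all $j$, as holds at $k=0$. By (2),

$$\sum_Q\eta_Q^k-x_j^k=\Big(\sum_Q\eta_Q^0-x_j^0\Big)+\sum_iR_{ij}e_i-e_j\ge-e_j .$$

The function $d_j$ is subadditive, because it is concave and vanishes at zero. Hence

$$\sum_Qd_j(\eta_Q^k)\ge d_j\Big(\sum_Q\eta_Q^k\Big)\ge d_j(x_j^k)-e_j\ge u_j^k-e_j.$$

It follows that $\sum_Qg_Q^k\ge\min\{u_j^k,\sum_Qd_j(\eta_Q^k)\}\ge u_j^k-e_j$, which completes the induction. ∎

*Proof of Theorem 2:* (i) Equations (5) and (6) describe the law (4) on the narrow network. Summing (6) over $\mathcal L_j$ shows that $\sum_Q\xi_Q^k=x_j^k$ along the closed loop. By the lane constraints and Jensen's inequality,

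$$u_j^k\le\frac1{\pi_j}\sum_{Q\in\mathcal L_j}d_j(\pi_j\xi_Q^k)\le d_j(x_j^k).$$

In the same way, $y_j^k\le s_j(x_j^k)$ for limited $j$. Thus the lane law is feasible.

Now take any feasible control, with cumulative flow $z$. Apply Lemma 2 with $\eta_Q^0=x_j^0$. Use the outflows $g/\Pi$ in the narrow network, starting from the masses $x_j^0/\pi_j$, and denote the resulting masses by $\tilde\xi$. With $\theta_j=\pi_j/\Pi\le1$, equation (2) gives

$$\pi_j\tilde\xi_Q^k=(1-\theta_j)(x_j^0+\Lambda_j^k)+\theta_j\eta_Q^k .$$

Here we used that $\Lambda_j^k=0$ unless $j$ is an on-ramp, in which case $\pi_j=1$. Since $d_j$ and $s_j$ are concave and nonnegative,

$$\frac{d_j(\pi_j\tilde\xi_Q^k)}{\pi_j}\ge\frac{d_j(\eta_Q^k)}{\Pi},\qquad 
\frac{s_j(\pi_j\tilde\xi_Q^k)}{\pi_j}\ge\frac{s_j(\eta_Q^k)}{\Pi},$$

the second inequality being needed only for limited $j$. So $g/\Pi$ is feasible in the narrow network. Lemmas 1 and 2 give

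$$z_j^{\mathrm{lane},k}\ge\frac1\Pi\sum_{Q\in\mathcal L_j}\sum_{l<k}g_Q^l\ge\frac{z_j^k}{\Pi}.$$

The guarantee follows from (3).

(ii) The widened network satisfies Assumption 1, so its lane law is feasible by (i). Its narrow network is the full network of the original one, with initial masses $x_j^0/\pi_j$. These masses satisfy the hypotheses of Lemma 2. Lemmas 1 and 2 now give $z_j^{\mathrm{lane},k}\ge z_j^k$. Widening changes neither $J_0$ nor the coefficients in (3), so the cost bound follows. ∎

*Proof of Theorem 3:* Let $\varepsilon=\rho/2$, and choose $N\ge2$ with $(1-\varepsilon)^{N-1}<\varepsilon$. All cells are standard of capacity one. On-ramps $a$ and $b$ feed a cell $c$, which is followed by $N+p$ initially full cells.

Free space moves upstream by at most one cell per step. Hence neither $c$ nor the $p$ cells after it can discharge during the horizon. Take $\alpha\equiv0$, and choose $\beta$ so that

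$$W=\sum_{k<N}\varepsilon^ku_a^k+\varepsilon^{-1}\sum_{k<N}u_b^k .$$

This index is monotone. Suppose that a static $p$-hop controller guarantees $\rho$.

In the *base run*, let $x_a^0=x_c^0=1$, $x_b^0=0$ and $\lambda\equiv0$. The free space $h^k=2-x_c^k$ equals $x_a^k$ at all times.

For $1\le k<N$, consider a second run with empty on-ramps, $x_c^0=2-h^k$, and the single inflow $\lambda_a^{k-1}=h^k$. For $k=0$, use the base run again. At time $k$, on-ramp $a$ sees the same masses in both runs and so chooses the same outflow $u_a^k$. In the second run,

$$W^*\ge\varepsilon^kh^k,\qquad W\le\varepsilon^ku_a^k+\varepsilon^{k+1}h^k.$$

The guarantee forces $u_a^k\ge(\rho-\varepsilon)h^k=\varepsilon h^k$. Therefore $h^{N-1}\le(1-\varepsilon)^{N-1}<\varepsilon$.

Finally, add the inflow $\lambda_b^{N-2}=1$ to the base run. The decisions before step $N-1$ do not change, so $W\le1+h^{N-1}/\varepsilon<2$. Keeping $a$ closed and serving $b$ shows that $W^*\ge1/\varepsilon$. Thus $W<\rho W^*$, a contradiction. ∎

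*Proof of Theorem 4:* Choose an integer $D$ with $2S/D<S-\omega$. Let $M\ge2$ be a large integer, and put $N=(S+1)M$.

For $i=1,\dots,S$, on-ramp $a_i$ sends the fraction $M^{-i}$ of its outflow to a connector $b_i$ and the rest to its own off-ramp. The connectors merge into an off-ramp $o$. The on-ramps and their own off-ramps are standard of capacity $M^S$, and the connectors are standard of capacity $1/D$. Cell $o$ has $s_o(x)=1-x$ and $d_o(x)=x/N^2$. The lane numbers are as stated.

In scenario $i$, on-ramp $a_l$ receives $M^l$ vehicles at step $lM-1$, for each $l\le i$. In the original network, the following control is feasible. Keep $o$ and $a_1,\dots,a_{i-1}$ closed. From time $iM$, release $M^i/D$ vehicles per step from $a_i$ for $D$ steps, and let its two out-neighbors discharge fully at every step. Exactly one vehicle enters $o$. Therefore

$$J^*\le(N+1)\sum_{l=0}^{i-1}M^l+(D+1)M^i\le KM^i,\qquad K=2S+D+5.$$

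Suppose that a controller on the widened network has total travel time at most $\Gamma J^*$ in every scenario. Let $r_i$ be the mass in $a_i$ at time $(i+1)M-1$ in scenario $i$. That mass is nonincreasing from time $iM$ onward, so $Mr_i\le\Gamma KM^i$. By time $(i+1)M-1$, connector $b_i$ has thus received at least $1-\Gamma K/M$ vehicles.

Scenarios $i$ and $S$ have the same inflows before step $(i+1)M-1$. Consequently, in scenario $S$ every connector receives at least $1-\Gamma K/M$ vehicles. The connectors and the widened cell $o$ can store at most $2S/D+\omega$ vehicles, and $o$ discharges at most $\omega/N$ during the horizon. Hence

$$S(1-\Gamma K/M)\le 2S/D+\omega+\omega/N,$$

which is false for large $M$. ∎
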